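# The Limits of Matrix Means for Zero-Error Semi-Supervised Learning with Multilayer Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

On the expected graph of a balanced Multilayer Stochastic Block Model, a limit of power mean Laplacians classifies every node correctly as soon as one layer is informative. We determine how far from the expected graph any matrix mean can keep such a guarantee, in the worst case. Suppose that a mean of $T$ layers succeeds in expectation whenever some layer has strength at least $\tau$, where $\tau\le 1/(10k)$ and $k$ is the number of classes. Fix any model with positive edge probabilities, even one whose layers are all highly informative. We prove that the mean makes errors on a graph in which the neighbourhood statistics of every node are within $O(e^{-c\sqrt T/\tau})$ of that model. We construct a mean that matches this bound up to the constant in the exponent. Moreover, every power mean with the same guarantee in expectation makes errors under arbitrarily small deviations, on sufficiently large graphs.

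## 1 Introduction

Semi-supervised learning on a multilayer graph asks us to extend known labels to all nodes, using several graphs of unknown quality. One way to do so is to merge the Laplacians of the layers into a single regularizer and apply a method for one graph [17]. Early work learned a convex combination of the layers [16]. Later work used nonlinear matrix means, including power means [1, 10, 11], the geometric mean [5] and the Bures–Wasserstein mean [6].

The case for nonlinear means was made by Mercado, Tudisco and Hein [11]. On the expected graph of a Multilayer Stochastic Block Model, their regularizer $L_p$ has zero test error in the limit $p\to-\infty$ if one layer is assortative, whatever the other layers are. For fixed $p$, the same authors proved spectral concentration on sampled signed graphs and noted that it extends to multilayer graphs [12]. These results leave open whether zero error follows from the class structure that each node sees, or whether the graph must also have no other structure. For spectral bisection of a single graph, a related question is studied in [2]. We know of no previous lower bound that covers all matrix means.

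In this paper we answer the question for balanced classes with equal numbers of labels. We consider graphs in which each node divides its edges among the labeled and unlabeled parts of the classes as the model prescribes, up to an error $\eta$. A single informative layer tolerates a constant $\eta$. We show that a mean which can pick out one layer of small strength $\tau$ among $T$ layers tolerates at best

$$\eta=\exp\big(-\Theta(\sqrt T/\tau)\big).$$

The impossibility half uses only the action of the mean on common eigenvectors, which is the property behind the analysis in [11]. The matching half is a new mean.

Moreover, power means with this ability tolerate no positive $\eta$ uniformly in the size of the graph. The loss is due to the use of a mean: selecting one layer with the help of the labels tolerates $\eta$ of order $\tau$, for every $T$.

Our proofs draw on several earlier ideas. The factor $\sqrt T$ comes from the symmetrization argument of Nisan and Szegedy for the approximate degree of OR [14]. Montanaro and Shao [13] turned approximate degree into exponential query lower bounds for functions of one sparse matrix. The principle that a function preserving $\ell_1$ bounds must be analytic goes back to [7]. Our construction adapts the quantum search recursion of Høyer, Mosca and de Wolf [8] to noncommuting matrices. It must also control coefficient sums, a problem studied for Boolean functions in [4].

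## 2 Matrix Means of Laplacians

A multilayer graph consists of $T\ge2$ symmetric nonnegative $n\times n$ matrices $W^{(t)}$ with positive degree matrices $D^{(t)}$. Loops are allowed. We write

$$N_t=(D^{(t)})^{-1/2}W^{(t)}(D^{(t)})^{-1/2},\qquad L^{(t)}=I-N_t .$$

**Definition 1.** A *matrix mean* $M$ maps each $T$-tuple of symmetric positive definite matrices of a common size to a positive semidefinite matrix of that size. We require a function $m$ with $\min_t\alpha_t\le m(\alpha)\le\max_t\alpha_t$ such that

$$A_tv=\alpha_tv\ \text{ for all }t\quad\Longrightarrow\quad M(A_1,\dots,A_T)\,v=m(\alpha)\,v. \tag{1}$$

We assume no continuity, monotonicity or symmetry in the arguments. Property (1) holds for every extension of a scalar mean that respects direct sums and orthogonal changes of basis. This includes weighted arithmetic, geometric and Bures–Wasserstein means. It also includes the power means $(\frac1T\sum_tA_t^p)^{1/p}$ and their limits at $p=0$ and $p=\pm\infty$ (see [9] for the latter).

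The regularizer associated with $M$ and a shift $\varepsilon>0$ is

$$L_M=M(L^{(1)}+\varepsilon I,\dots,L^{(T)}+\varepsilon I).$$

We allow $\varepsilon=0$ when $M$ is defined, and satisfies (1), on semidefinite inputs. For a power mean, $L_M$ is the power mean Laplacian $L_p$.

## 3 Multilayer Semi-Supervised Learning with a Matrix Mean

Throughout, there are $k\ge2$ classes $\mathcal C_1,\dots,\mathcal C_k$ of equal size. The same rational fraction $\gamma\in(0,1)$ of each class is labeled. Let $Y^{(r)}$ be the indicator of the labeled nodes of $\mathcal C_r$. For $\lambda>0$, the method of [11] computes the scores

$$f^{(r)}=KY^{(r)},\qquad K=(I+\lambda L_M)^{-1}. \tag{2}$$

The *test error is zero* if, at every unlabeled node, the true class has a strictly larger score than all other classes.

## 4 Multilayer Stochastic Block Model

In the Multilayer Stochastic Block Model (MSBM), layer $t$ has edge probability $p^{(t)}_{\rm in}$ within classes and $p^{(t)}_{\rm out}$ between them. Its *strength* is

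$$\rho_t=\frac{p^{(t)}_{\rm in}-p^{(t)}_{\rm out}}{p^{(t)}_{\rm in}+(k-1)p^{(t)}_{\rm out}}\in\Big[-\frac1{k-1},1\Big].$$

The normalized adjacency matrix $\mathcal N_t$ of the expected layer has entries $(1+(k-1)\rho_t)/n$ within classes and $(1-\rho_t)/n$ between them. Put

$$b(\rho)=\min_t\min\{1-\rho_t,\ 1+(k-1)\rho_t\}\le1 .$$

Thus $b(\rho)>0$ means that all edge probabilities are positive.

**Definition 2.** A mean, with its shift, has *resolution* $\tau$ if (2) has zero test error on the expected graph whenever $\max_t\rho_t\ge\tau$.

By [11, Corollary 1], $L_{-\infty}$ has every resolution $\tau>0$. Since the scalar power mean is at most $T^{1/|p|}$ times the minimum for $p<0$, each given resolution is also reached at a finite $p$.

Split each class into its labeled and unlabeled parts, and call these $2k$ sets *cells*.

**Definition 3.** A multilayer graph is *$\eta$-close to $\rho$* if

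$$\|(N_t-\mathcal N_t)v\|_\infty\le\eta\|v\|_\infty$$

for every $t$ and every vector $v$ that is constant on cells. The *tolerance* of a classifier at $\rho$ is the supremum of those $\eta$ for which it has zero test error on all $\eta$-close graphs, of all sizes. It is $0$ if there is no such $\eta$.

For regular layers, closeness says that the fractions of a node's edges going to the cells are within $\eta$ of their expected values, in $\ell_1$ distance. For fixed $k$, Chernoff bounds show that a sample from the MSBM with expected degrees at least $d\gg\log(nT)$ is $O(\sqrt{\log(nT)/d})$-close with high probability.

On a $0$-close graph, every matrix mean makes the same predictions as on the expected graph (Lemma 1). The question is how much room there is around this exact case.

### 4.1 Rules with Large Tolerance

We begin with three points of comparison.

**Proposition 1.**

1. *The weighted arithmetic mean with weights $\alpha_t$ has zero test error on graphs $\eta$-close to $\rho$ if $\eta<\gamma\sum_t\alpha_t\rho_t/(4(1+\lambda)^2)$. This includes the use of a single layer.*
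2. *Let $y=Y^{(1)}-Y^{(2)}$. The rule that applies (2) to one layer maximizing $y^\top N_ty$ has zero test error if $\eta<\gamma\max_t\rho_t/(8(1+\lambda)^2)$.*
3. *If $\lambda\varepsilon>1$, then $L_{-1}$ has positive tolerance at every $\rho$ where it has zero test error in expectation.*

The second rule has every resolution, and its guarantee does not depend on $T$. It looks at the labels, so it is not a matrix mean.

### 4.2 Arbitrary Matrix Means

Our main result shows that no matrix mean comes near that rule.

**Theorem 1.** *Let $0<\tau\le1/(10k)$, and let a matrix mean have resolution $\tau$. For every $\lambda>0$ and every $\rho$ with $b(\rho)>0$, there is a multilayer graph with regular layers that is $\eta$-close to $\rho$, where*

$$\eta= C\exp(-c\sqrt T/\tau),$$

*and on which (2) misclassifies an unlabeled node. Here $c>0$ is absolute, and $C$ depends only on $k$ and $b(\rho)$. If $\rho$ is rational, the layers can be simple unweighted graphs.*

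The constants do not depend on $\lambda$ or $\varepsilon$, so tuning these does not help. Moreover, $\rho$ is unrelated to $\tau$. The ability to ignore bad layers causes errors even on inputs that have no bad layer.

The dependence on both $T$ and $\tau$ is optimal.

**Theorem 2.** *For all $T\ge2$, $\tau\in(0,1]$, $\lambda>0$ and $\varepsilon\ge0$, there is a matrix mean for which (2) has zero test error on every graph that is $\eta$-close to some $\rho$ with $\max_t\rho_t\ge\tau$, provided that*

$$\eta\le\gamma\exp(-C'\sqrt T/\tau).$$

*The constant $C'$ depends only on $\lambda$ and $\varepsilon$. In particular, this mean has resolution $\tau$.*

By Theorem 1, a mean with the full guarantee of $L_{-\infty}$ has tolerance zero. The admissible deviation must then shrink with $n$, and we can identify the exponent.

**Corollary 1.** *Fix $T,k,\gamma,\lambda,\varepsilon$ and $\rho$ with $b(\rho)>0$ and $\max_t\rho_t>0$.*

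- *Every matrix mean that has all positive resolutions makes an error, for infinitely many $n$, on a weighted $n$-node graph that is $O(n^{-1/2}(\log n)^{T+1})$-close to $\rho$.*
- *Some matrix mean that has all positive resolutions has zero test error on every $n$-node graph that is $c'n^{-1/2}$-close to $\rho$, for a constant $c'>0$.*

### 4.3 Power Means

One might expect a finite power $p$ to give a compromise like that of Theorem 2. It does not.

**Theorem 3.** *Let $\lambda>0$ and $b(\rho)>0$. The tolerance of $L_p$ at $\rho$ is zero in each of the following cases:*

1. *$p$ is finite and $|p|>\frac{2\pi}3(1+\varepsilon)$;*
2. *$p\in[-\infty,\infty]$ and $L_p$ has a resolution $\tau\le1/(10k)$.*

*For rational $\rho$, this holds already among graphs with simple unweighted regular layers.*

The first case covers $L_{-10}$ with the shift $\varepsilon\approx1.04$ used in [11]. For example, take $k=2$ and all strengths equal to $0.99$. We obtain a graph in which every node, in every layer, has more than $99\%$ of its neighbours in its own class. Each layer alone gives zero test error, as does the arithmetic mean, but $L_{-10}$ does not. In contrast, the parameters used for $L_{-1}$ on real data in [11], namely $\lambda=10$ and $\varepsilon\approx0.30$, satisfy part 3 of Proposition 1.

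| Rule | Resolution $\tau$ | Tolerance |
|---|---|---|
| Arithmetic mean | no | $\Omega(1)$ |
| Any power mean with resolution $\tau$ | yes | $0$ |
| Best matrix mean with resolution $\tau$ | yes | $\exp(-\Theta(\sqrt T/\tau))$ |
| One layer selected using the labels | yes | $\Omega(1)$ |

**Table 1:** Tolerance when all layers have the same fixed strength in $(0,1)$. Here $k,\gamma,\lambda,\varepsilon$ are fixed, $\tau\le1/(10k)$ and $\sqrt T/\tau\to\infty$.

**Scope.** These results concern zero test error, the criterion of [11], in the worst case over close graphs. Our examples have additional block structure inside the classes, so they are not typical samples of the MSBM. The fraction of nodes that we show to be misclassified is small. Theorem 1 also uses that resolution is required against layers of slightly negative strength. If all strengths are known to be nonnegative, the arithmetic mean already succeeds in expectation.

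## 5 A Matrix Mean with Optimal Tolerance Exponent

We now describe the mean of Theorem 2. It takes an approximate maximum of the resolvents of the layers.

An *expression* in symmetric matrices $X_1,\dots,X_T$ is a real linear combination of products of the matrices $\cos(jX_t)$ and $\sin(jX_t)$. Its adjoint $Z^*$ is obtained by reversing all products. A *selector* is a finite list of expressions with $\sum Z^*Z=I$, each tagged with a layer or with "fail". For scalar inputs, the numbers $Z^2$ define a random tag.

The *uniform selector* consists of $T$ copies of $I/\sqrt T$, one for each layer. Three operations produce new selectors.

1. **Filter.** Let $\varphi$ be a real trigonometric polynomial of degree at most $D$ with $0\le\varphi\le1$. By the Fejér–Riesz theorem, $1-\varphi^2=|q(e^{ix})|^2$ with $\deg q\le2D$. Write $e^{-iDx}q(e^{ix})=u+iv$, so that $u,v$ have degree at most $D$ and $\varphi^2+u^2+v^2=1$. Replace each $Z$ tagged $t$ by $\varphi(X_t)Z$, tagged $t$, and by $u(X_t)Z$ and $v(X_t)Z$, tagged "fail".

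2. **Amplify.** Let $S$ be the sum of $Z^*Z$ over the expressions that do not fail. Multiply these on the right by $3I-4S$, and multiply the failing ones on the right by $I-4S$. The result is a selector because $s(3-4s)^2+(1-s)(1-4s)^2=1$.

3. **Chain.** To follow one selector by another, replace each failing $Z$ of the first by all products $Z'Z$ with $Z'$ in the second. Each product takes the tag of $Z'$.

Fix a level $x_*\in[0,1]$ and an accuracy $\delta\in(0,1]$. For $0<h\le1$, let $\varphi_j$ be the Fejér mean of order $D_j=\lceil2^{j+3}\pi/h\rceil$ of the $2\pi$-periodic indicator of $[x_*-h,2]$.

Let $\mathcal Z_0$ be the uniform selector filtered by $\varphi_0$. Obtain $\mathcal Z_{j+1}$ by amplifying $\mathcal Z_j$ and then filtering by $\varphi_{j+1}$. This alternation is the idea taken from [8]. The *stage at scale $h$* is the chain of $\mathcal Z_0,\dots,\mathcal Z_J$, where $J=\lceil\log_9T\rceil$.

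Now chain the stages at the scales $h_r=1.1^r\delta/300$, for $r=0,1,\dots$ as long as $h_r\le1$, and finish with the uniform selector. No failing expression remains. Define

$$\Psi(X_1,\dots,X_T)=\sum_ZZ^*X_{\mathrm{tag}(Z)}Z,$$

$$M(A_1,\dots,A_T)=\frac1\lambda\Big[\Psi\big((I+\lambda A_1)^{-1},\dots,(I+\lambda A_T)^{-1}\big)^{-1}-I\Big]. \tag{3}$$

The values of $x_*$ and $\delta$ are chosen in Appendix D.

# Appendices

The proofs are arranged as follows.

- Appendix A collects auxiliary results, including the construction of the hard graphs.
- Appendix B proves Proposition 1.
- Appendices C and D prove Theorems 1 and 2.
- Appendix E proves Corollary 1.
- Appendix F proves Theorem 3.

## A Auxiliary Results

We use the following classical inequalities [3, 15]. Let $\psi$ be a real polynomial of degree at most $\ell$ with $|\psi|\le1$ on $[-1,1]$.

- On this interval, $|\psi'(s)|\le\ell^2$ (A. Markov) and $|\psi'(s)|\le\ell/\sqrt{1-s^2}$ (Bernstein).
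- The coefficient of $s^i$ in $\psi$ is at most $\ell^i/i!$ in absolute value (V. Markov).
- A finite sum $\sum_jc_je^{i\nu_js}$ with real frequencies $|\nu_j|\le\ell$, bounded by $1$ on $\mathbb R$, has derivative bounded by $\ell$ (Bernstein).

For a matrix, $\|\cdot\|_\infty$ denotes the largest absolute row sum. Put

$$\beta=1+\varepsilon,\qquad\omega=\frac1{1+\lambda\beta},\qquad a=\lambda\omega\in(0,1),$$

and define $G$ by $K=\omega(I+aG)$. For $x\in[-1,1]^T$ let

$$\mu(x)=\beta-m(\beta\mathbf 1-x),\qquad g(x)=\frac{\mu(x)}{1-a\mu(x)},\qquad\kappa(x)=\omega(1+ag(x)).$$

Then $\min_tx_t\le\mu(x)\le\max_tx_t$. In particular, $g(0)=0$.

**Lemma 1.** *If $N_tv=x_tv$ for all $t$, then $Kv=\kappa(x)v$ and $Gv=g(x)v$. For $y=Y^{(r)}-Y^{(s)}$, the score difference at an unlabeled node $i$ is $\omega a(Gy)_i$. On a graph $0$-close to $\rho$,*

$$Gy=\gamma g(\rho)(\mathbf 1_{\mathcal C_r}-\mathbf 1_{\mathcal C_s}).$$

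*Hence the test error on such a graph is zero if and only if $g(\rho)>0$.*

*Proof.* By (1), $Kv=(1+\lambda\beta-\lambda\mu(x))^{-1}v=\kappa(x)v$. The second claim holds because $y_i=0$. For the third, write $y=\gamma(\mathbf 1_{\mathcal C_r}-\mathbf 1_{\mathcal C_s})+y_0$. Both summands are constant on cells. They are eigenvectors of $\mathcal N_t$, and hence of $N_t$, with eigenvalues $\rho_t$ and $0$. ∎

The next lemma turns a large row sum into a classification error. Let $\Lambda$ be a finite set with positive integer weights $w(z)$, and let $\theta\in(0,1)$ be rational. Matrices $A_1,\dots,A_T$ indexed by $\Lambda$ are *$\theta$-admissible* if they commute, have nonnegative rational entries and row sums at most $\theta$, and satisfy

$$w(z)A_t(z,z')=w(z')A_t(z',z).$$

They have a common eigenbasis that is orthonormal in $L^2(w)$, with eigenvalues in $[-\theta,\theta]$. Applying $g$ to the joint eigenvalues defines a matrix $g(A)$.

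**Lemma 2.** *Let $b=b(\rho)>0$, let $A$ be $\theta$-admissible, and let $B=\|g(A)\|_\infty>0$. Then (2) misclassifies an unlabeled node on some graph with regular layers that is $(C_0/B)$-close to $\rho$. The constant $C_0$ depends only on $k,b,\theta$. For rational $\rho$, the layers can be simple and unweighted.*

*Proof.* Set

$$C_1=\frac{1+\sqrt{k/2}}b+\frac1{1-\theta},\qquad C_0=\frac{36kC_1}{b(1-\theta)}.$$

If $C_0/B\ge2$, take the expected graph with all strengths $-1/k$. It is $2$-close to $\rho$ and has errors by Lemma 1, and Step 4 below applies to it. So assume $C_0/B<2$.

**Step 1: a $0$-close graph containing $A$.** A *type* is a triple $(r,s,z)\in\{1,\dots,k\}\times\{\pm1\}\times\Lambda$. Choose a positive integer $q$ with $\gamma q$ integral. Create $qw(z)$ nodes of each type $(r,s,z)$, put them in class $r$, and label a fraction $\gamma$ of them. Thus $n=2kq\,w(\Lambda)$. Define

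$$H_t\big((s,z),(s',z')\big)=\mathbf 1_{s=s'}A_t(z,z')+\frac{\mathbf 1_{z=z'}}2\Big(\theta-\sum_{z''}A_t(z,z'')\Big)+\frac{(1-\theta)w(z')}{2w(\Lambda)} .$$

For nodes $i,j$ of types $(r,s,z)$ and $(r',s',z')$, let

$$N^0_t(i,j)=\Big(\rho_t\mathbf 1_{r=r'}+\frac{1-\rho_t}k\Big)\frac{H_t((s,z),(s',z'))}{qw(z')}.$$

This matrix is symmetric and stochastic, and its entries are at least $b(1-\theta)/n$. The average of a cell-constant vector over a type depends only on the class. Hence $N_t^0$ agrees with $\mathcal N_t$ on cell-constant vectors.

The last two terms of $H_t$ do not depend on $s'$. Therefore $N_t^0$ maps a vector of the form $s\,\psi(z)$ to $s\,(A_t\psi)(z)$.

**Step 2: a small rotation.** Choose $z_0\in\Lambda$ and $\zeta:\Lambda\to\{\pm1\}$ with $(g(A)\zeta)(z_0)=B$. Let

$$\chi=\sqrt{k/2}\,(\mathbf 1_{\mathcal C_1}-\mathbf 1_{\mathcal C_2}),\qquad\xi=s\,\zeta(z).$$

The vectors $\mathbf 1,\chi,\xi$ are orthogonal and have squared length $n$. Choose $\phi\in[2C_1/B,3C_1/B]$, so that $6k\phi\le b(1-\theta)$. Let $O=I+E$ be the rotation by $\phi$ in the plane of $\chi$ and $\xi$:

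$$E=\frac1n\Big[(\cos\phi-1)(\chi\chi^\top+\xi\xi^\top)+\sin\phi\,(\xi\chi^\top-\chi\xi^\top)\Big].$$

Then $|E_{ij}|\le2k\phi/n\le1/n$.

Put $N_t=ON_t^0O^\top$. Since $N^0_t$ is doubly stochastic, each entry of

$$N_t-N_t^0=EN_t^0+N_t^0E^\top+EN_t^0E^\top$$

is at most $6k\phi/n$ in absolute value. So $N_t$ is nonnegative. It is also symmetric, and $N_t\mathbf 1=\mathbf 1$. The layers $W^{(t)}=N_t$ are therefore regular, and they are $6k\phi$-close to $\rho$, with $6k\phi\le C_0/B$.

**Step 3: the scores.** Write $Y^{(1)}-Y^{(2)}=\gamma\sqrt{2/k}\,\chi+y_0$. The vector $y_0$ sums to zero on each type. Hence $N_ty_0=0$ for all $t$, and $Gy_0=0$.

Next, $\chi=\cos\phi\,O\chi-\sin\phi\,O\xi$. The vector $O\chi$ is a common eigenvector of the $N_t$ with eigenvalues $\rho_t$. If $\psi$ is a common eigenvector of the $A_t$, then $O(s\psi)$ is a common eigenvector of the $N_t$ with the same eigenvalues. Expanding $\zeta$ in such $\psi$ gives

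$$G\chi=Ov,\qquad v=\cos\phi\;g(\rho)\chi-\sin\phi\;s\,(g(A)\zeta)(z).$$

We have $|g(\rho)|\le1/b$, and $g(A)$ has norm at most $1/(1-\theta)$ on $L^2(w)$. Consequently

$$\|Ev\|_\infty\le\frac{\|v\|_1}n\le\frac{\|v\|_2}{\sqrt n}\le\frac1b+\frac1{1-\theta}.$$

At a node $i$ of type $(1,+1,z_0)$ we obtain $(G\chi)_i\le C_1-B\sin\phi<0$, because $\sin\phi>\phi/2$. All unlabeled nodes of this type are misclassified.

**Step 4: unweighted layers.** Let $\rho$ be rational. Rational points are dense on the ellipse $x^2+2y^2/k=1$, so we can choose $\phi$ with $\cos\phi$ and $\sqrt{k/2}\sin\phi$ rational.

Call the labeled and unlabeled parts of the types *blocks*. For blocks $X,X'$ and $i\in X$, the number $\nu_t(X,X')=\sum_{j\in X'}N_t(i,j)$ is rational and does not depend on $i$ or $q$. Moreover, $|X|\nu_t(X,X')=|X'|\nu_t(X',X)$.

Choose $d$ so that all $d\nu_t(X,X')$ are even integers. Then choose $q$ so that every block has more than $d$ nodes. Using regular graphs inside blocks and biregular graphs between them, give each node of $X$ exactly $d\nu_t(X,X')$ neighbours in $X'$. The normalized adjacency matrix of this simple $d$-regular layer agrees with $N_t$ on block-constant vectors. All vectors in Definition 3 and Step 3 are block-constant, so both conclusions persist. ∎

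The next lemma is the source of the exponent $\sqrt T/\tau$.

**Lemma 3.** *Let $T\ge2$ and $0<h\le1/3$. Let $P$ be a real polynomial in $T$ variables of total degree at most $\ell$, where $\ell\ge1$. Suppose that*

1. *$|P(u)|\le\frac43\|u\|_\infty+h/10$ on $[-1,1]^T$;*
2. *$P(-h\mathbf 1)\le-0.7h$;*
3. *$P(u)\ge-h/10$ whenever $\|u\|_\infty\le3h$ and $\max_tu_t\ge h$.*

*Then $\ell\ge c_1\sqrt T/h$, for an absolute constant $c_1>0$.*

*Proof.* Put $\sigma=h\ell$. We first show that near the origin $P$ can be truncated to degree $O(1+\sigma)$.

Fix $v\in[-1,1]^T$, and let $\psi(s)=(P(sv)-P(0))/s$. Write $\|\psi\|$ for its maximum modulus on $[-1,1]$. For $|s|\ge1/(4\ell)$, condition 1 gives $|\psi(s)|\le2(1+\sigma)$. For smaller $|s|$, Bernstein's inequality gives $|\psi'(s)|\le2\ell\|\psi\|$, so that $|\psi(s)|\le2(1+\sigma)+\|\psi\|/2$. Hence $\|\psi\|\le4(1+\sigma)$.

Let $P_{\le d}$ be the part of $P$ of degree at most $d$. V. Markov's bound on the coefficients of $\psi$ gives

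$$|P(u)-P_{\le d}(u)|\le12h(1+\sigma)\sum_{i\ge d}\frac{(3\sigma)^i}{i!}\qquad\text{for }\|u\|_\infty\le3h. \tag{4}$$

There is an absolute $\sigma_0>0$ such that the right side is at most $h/10$ when $d=1$ and $\sigma\le\sigma_0$. In that case the affine function $P_{\le1}$ is at least $-0.2h$ at the two points

$$(h,-3h,-h,\dots,-h),\qquad(-3h,h,-h,\dots,-h).$$

It is at most $-0.6h$ at their midpoint $-h\mathbf 1$, which is impossible. Thus $\sigma>\sigma_0$.

Now take $d=\lceil7+11\sigma\rceil\le(11+8/\sigma_0)\sigma$. The right side of (4) is at most $12he^{7\sigma}2^{-d}\le h/10$. Let $U_1,\dots,U_T$ be independent, equal to $h$ with probability $q$ and to $-h$ otherwise. Then $r(q)=\mathbb E\,P_{\le d}(U)/h$ is a polynomial of degree at most $d$, and $|r|\le2$ on $[0,1]$.

On $\{\pm h\}^T$, the function $P_{\le d}/h$ is at most $-0.6$ at $-h\mathbf 1$ and at least $-0.2$ elsewhere. Therefore

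$$r(1/T)-r(0)\ge0.4(1-e^{-1})>1/4 .$$

A. Markov's inequality gives $|r'|\le4d^2$ on $[0,1]$. So $d\ge\sqrt T/4$, and the upper bound on $d$ finishes the proof. ∎

For the positive results we use power series in noncommuting variables. For a word $\pi=t_1\cdots t_j$, let $N_\pi=N_{t_1}\cdots N_{t_j}$. For $R>1$, the real series $F=\sum_\pi F_\pi N_\pi$ with

$$\|F\|_R=\sum_\pi|F_\pi|R^{|\pi|}<\infty$$

form a Banach algebra, in which reversal of words is an isometric involution. Such a series can be evaluated at any symmetric matrices of spectral norm at most $1$.

**Lemma 4.** *Suppose that $K$ is given, on all graphs, by one series with $\|K\|_R<\infty$. Then the test error is zero on every graph $\eta$-close to $\rho$, provided that*

$$\eta<\gamma(R-1)\,\frac{\kappa(\rho)-\omega}{\|K\|_R}.$$

*Proof.* Since $\kappa(\rho)\le\|K\|_R$, we have $\eta<R-1$. Hence $\|N_t\|_\infty=\|N_t\mathbf 1\|_\infty\le1+\eta\le R$. Each $\mathcal N_t$ preserves cell-constant vectors and does not increase their maximum norm. Let $y=Y^{(r)}-Y^{(s)}$. The identity

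$$N_\pi-\mathcal N_\pi=\sum_{i=1}^jN_{t_1}\cdots N_{t_{i-1}}(N_{t_i}-\mathcal N_{t_i})\mathcal N_{t_{i+1}}\cdots\mathcal N_{t_j}$$

gives $\|(N_\pi-\mathcal N_\pi)y\|_\infty\le\eta R^{|\pi|}/(R-1)$. So each score difference is within $\eta\|K\|_R/(R-1)$ of its value on the expected graph. At an unlabeled node of class $r$, that value is $\gamma(\kappa(\rho)-\omega)$ by Lemma 1. ∎

## B Proof of Proposition 1

For part 1, $K=\omega\sum_{j\ge0}a^j(\sum_t\alpha_tN_t)^j$. With $R=(1+a)/(2a)$,

$$\|K\|_R=\frac{2\omega}{1-a}=\frac2{1+\lambda\varepsilon}\le2. \tag{5}$$

Let $\bar\rho=\sum_t\alpha_t\rho_t>0$. Then $\kappa(\rho)-\omega\ge\omega a\bar\rho$, so Lemma 4 applies when $\eta<\gamma(1-a)^2\bar\rho/4$. Finally, $1-a\ge1/(1+\lambda)$.

For part 2, closeness gives $|y^\top N_ty/\|y\|_1-\gamma\rho_t|\le\eta$. The selected layer therefore has strength at least $\max_t\rho_t-2\eta/\gamma\ge\frac34\max_t\rho_t$. Part 1 applies to that layer.

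For part 3, let $S=\frac1T\sum_t(\beta I-N_t)^{-1}$. If $R>1$ is close enough to $1$, then $\|S\|_R=1/(\beta-R)<\lambda$. So $K=-\sum_{j\ge1}(-S/\lambda)^j$ has finite norm, and Lemma 4 applies. ∎

## C Proof of Theorem 1

Let $F(u)=4g(u/4)$ on $[-1,1]^T$. The bounds on $\mu$ give

$$|F(u)|\le\tfrac43\|u\|_\infty,\qquad F(-s\mathbf 1)\le-0.8s\quad(0\le s\le1). \tag{6}$$

By Lemma 1 and the resolution hypothesis,

$$F(u)>0\quad\text{if }\max_tu_t\ge4\tau\text{ and }\|u\|_\infty\le2/k. \tag{7}$$

Put $h=5\tau\le1/(2k)$, and let $\ell$ be the largest integer strictly below $c_1\sqrt T/h$. If $\ell=0$, then $\sqrt T/\tau$ is bounded by an absolute constant. The $2$-close example at the start of the proof of Lemma 2 then suffices, for large $C$. So assume $\ell\ge1$.

Let $Q=\lceil1000\ell/h\rceil$ and $\Lambda=\mathbb Z_Q^T$. Represent coordinates in $(-Q/2,Q/2]$, and write $|z|=\sum_t|z_t|$. Let $\widehat F(z)$ be the discrete Fourier coefficients of $F(\cos\vartheta_1,\dots,\cos\vartheta_T)$ on the grid $\vartheta\in(2\pi/Q)\Lambda$. This function is even in each angle. So the coefficients are real, and on the grid

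$$F(\cos\vartheta)=\sum_z\widehat F(z)\prod_t\cos(z_t\vartheta_t).$$

**Step 1: the Fourier tail is large.** We claim that

$$\sum_{|z|>\ell}|\widehat F(z)|>h/100. \tag{8}$$

Suppose not. The terms with $|z|\le\ell$ sum to $P(\cos\vartheta)$ for a polynomial $P$ of total degree at most $\ell$, and $|P-F|\le h/100$ on the grid.

Write $\|P\|$ for the maximum modulus on the cube. Given $u\in[-1,1]^T$, round each angle $\arccos u_t$ to a nearest grid angle, using the same rule in all coordinates. Call the resulting point $u'$. Then $\|u-u'\|_\infty\le\pi/Q\le h/100$. Bernstein's inequality for exponential sums, applied along the line through the two angle vectors, gives

$$|P(u)-P(u')|\le\pi\ell\|P\|/Q\le\pi h\|P\|/1000 .$$

Together with (6), this first yields $\|P\|\le2$, and then $|P(u)-F(u')|\le h/50$.

Conditions 1 and 2 of Lemma 3 now follow from (6). For $u$ as in condition 3, we have $\max_tu'_t\ge0.99h\ge4\tau$ and $\|u'\|_\infty\le3.01h\le2/k$. So condition 3 follows from (7). Lemma 3 contradicts the choice of $\ell$, which proves (8).

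**Step 2: exponential weights.** Let $U_t$ be the simple random walk in coordinate $t$ of $\Lambda$. These matrices commute, and their joint eigenvalues are the points $\cos\vartheta$ of the grid. The $(0,z)$ entry of $F(U_1,\dots,U_T)$ is $\widehat F(z)$. Define

$$\Delta=\operatorname{diag}\big(2^{\min(|z|,\ell)}\big),\qquad w(z)=4^{\min(|z|,\ell)},\qquad A_t=\tfrac14\Delta^{-1}U_t\Delta .$$

The entries of $\Delta$ at neighbouring points differ by a factor of at most $2$. Hence $A$ is $\frac12$-admissible. We have $g(A)=\frac14\Delta^{-1}F(U)\Delta$. By (8), the row indexed by $0$ shows that

$$B=\|g(A)\|_\infty\ge\frac{2^\ell h}{400}=\frac{2^\ell\tau}{80}. \tag{9}$$

Since $\ell\ge c_1\sqrt T/(5\tau)-1$ and $1/\tau\le\sqrt T/\tau$, this gives $B\ge c_2\exp(c\sqrt T/\tau)$ for absolute constants $c,c_2>0$. Lemma 2 completes the proof. ∎

## D Proof of Theorem 2

We first bound the norm of $\Psi$, and then its value on scalars.

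**Lemma 5.** *If $X_1,\dots,X_T$ are self-adjoint series with $\|X_t\|_R\le2$, then $\|\Psi(X)\|_R\le\exp(C_2\sqrt T/\delta)$ for an absolute constant $C_2$.*

*Proof.* Define the *size* of a selector as $\sigma=\sum_Z\|Z\|_R^2\ge1$. The uniform selector has size $1$. The size of a chain is at most the product of the sizes. Amplification gives size at most $49\sigma^3$, because $\|S\|_R\le\sigma$.

A real trigonometric polynomial of degree at most $D$, with $D\ge1$, that is bounded by $1$ has coefficients bounded by $2$. Also, $\|\cos jX_t\|_R+\|\sin jX_t\|_R\le e^{2j}$. Its value at $X_t$ thus has norm at most $2(D+1)e^{2D}\le e^{4D}$. So filtering multiplies the size by at most $3e^{8D}\le e^{10D}$.

At scale $h$, the sizes $\sigma_j$ of the selectors $\mathcal Z_j$ satisfy

$$\log\sigma_0\le10D_0,\qquad\log\sigma_{j+1}\le3\log\sigma_j+14D_{j+1}.$$

Since $D_j=O(2^j/h)$, we get $\log\sigma_j=O(3^j/h)$. As $3^J\le3\sqrt T$, the logarithm of the size of a stage is $O(\sqrt T/h)$. Summing over the scales $h_r$ gives $O(\sqrt T/\delta)$. Finally, $\|\Psi\|_R$ is at most twice the size of the whole selector. ∎

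**Lemma 6.** *If $x\in[0,1]^T$ and $\max_tx_t\ge x_*$, then $\Psi(x)\ge x_*-\delta$.*

*Proof.* For scalars, chaining means making a fresh trial after a failure, and $\Psi(x)$ is the expectation of $x_{\rm tag}$. Give tag $t$ the loss $e_t=\max\{x_*-x_t,0\}$, and give a failure the loss $0$. It suffices to bound the total expected loss by $\delta$.

Fix a scale $h$. The Fejér kernel of order $D$ has mass at most $\pi/(Dr)$ at distance more than $r$ from the origin. It follows that

$$\varphi_j(x_t)\ge1-2^{-j-3}\ \text{ if }e_t=0,\qquad\varphi_j(x_t)\le\frac h{4e_t}\le\frac18\ \text{ if }e_t>2h. \tag{10}$$

Let $P_j(t)$ be the probability that $\mathcal Z_j$ returns $t$, and let $s_j=\sum_tP_j(t)$. By construction,

$$P_j(t)=\frac1T\prod_{i<j}(3-4s_i)^2\prod_{i\le j}\varphi_i(x_t)^2. \tag{11}$$

*A stage fails with probability at most $0.9$.* Suppose that $\sum_{j\le J}s_j<1/8$. Then $\prod_{i<J}(1-4s_i/3)^2\ge2/3$. For a tag with $e_t=0$, (10) gives $\prod_i\varphi_i(x_t)^2\ge1/2$. So (11) yields $s_J\ge9^J/(3T)\ge1/3$, a contradiction. The failure probability is therefore $\prod_j(1-s_j)\le e^{-1/8}<0.9$.

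*A stage has expected loss at most $3h$.* Tags with $e_t\le2h$ contribute at most $2h$. For the others, (10) and (11) give

$$P_j(t)e_t\le\frac1T\Big(\frac9{64}\Big)^j\frac h{32}.$$

The sum of these terms over $t$ and $j$ is less than $h$.

The final uniform selector has loss at most $1$, which is less than the first unused scale. The total expected loss is thus at most

$$\sum_{r\ge0}0.9^r\cdot3h_r=\frac\delta{100}\sum_{r\ge0}0.99^r=\delta.\qquad∎$$

*Proof of Theorem 2.* Choose $x_*=\omega/(1-a\tau)\le1$ and $\delta=\omega a\tau/2$. Then $x_*-\omega\ge2\delta$.

We check that (3) is a matrix mean. Since $\sum Z^*Z=I$, inputs $0\prec X_t\preceq I$ give $0\prec\Psi(X)\preceq I$. So $M$ is defined and positive semidefinite, also on semidefinite inputs. A common eigenvector of the $X_t$ is an eigenvector of each $Z$ and $Z^*$, with the same eigenvalue for both. It is therefore an eigenvector of $\Psi(X)$, with eigenvalue the scalar value of $\Psi$. That value is a convex combination of the inputs, so Definition 1 holds.

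For this mean, $K=\Psi(K_1,\dots,K_T)$ with $K_t=\omega(I-aN_t)^{-1}$. Take $R=(1+a)/(2a)$. By (5) and Lemma 5, $\|K\|_R\le\exp(C_2\sqrt T/\delta)$.

If $\max_t\rho_t\ge\tau$, one of the scalars $\omega/(1-a\rho_t)$ is at least $x_*$. Lemma 6 then gives $\kappa(\rho)-\omega\ge\delta$. By Lemma 4, the test error is zero when

$$\eta<\gamma(R-1)\,\delta\exp(-C_2\sqrt T/\delta).$$

This follows from the stated bound on $\eta$ if $C'$ is large enough in terms of $\lambda$ and $\varepsilon$. ∎

## E Proof of Corollary 1

For the first part, let $\tau\to0$ in Appendix C, and use the weighted graph of Lemma 2 with the smallest allowed $q$. Since $T$ is fixed, $1/\tau=\Theta(\ell)$ and $Q=O(\ell^2)$. The number of nodes satisfies $4^\ell\le n=O(\ell^{2T}4^\ell)$. By (9), the graph is $\eta$-close to $\rho$ with

$$\eta=O(\ell2^{-\ell})=O\big(n^{-1/2}(\log n)^{T+1}\big).$$

For the second part, let $X\vee X'=(X+X'+|X-X'|)/2\succeq X$. In (3), replace $\Psi$ by the function $\min\{\cdot,1\}$ applied to $(\cdots(X_1\vee X_2)\cdots)\vee X_T$. This gives a matrix mean with $m=\min$, so it has all positive resolutions.

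For a symmetric matrix $X$ and a function $\psi$ with Lipschitz constant $L$, the spectral theorem gives

$$\|(\psi(X)-\psi(x)I)v\|_2\le L\|(X-xI)v\|_2 .$$

Hence the residual of $v$ as an approximate eigenvector of $X\vee X'$ is at most the sum of its residuals for $X$ and $X'$.

Each of the two summands of $y$ in the proof of Lemma 1 has residual at most $\eta\sqrt n$ for every $N_t$. The function $\omega/(1-ax)$ is $\lambda$-Lipschitz on $[-1,1]$. So all score differences are within $2\lambda T\eta\sqrt n$ of their values on the expected graph. The margin there is at least $\gamma\omega a\max_t\rho_t$, which proves the claim. ∎

## F Proof of Theorem 3

**Case 1.** Choose a rational $\theta$ with $2\pi\beta/(3|p|)<\theta<1$. For the power mean,

$$\kappa(x)=\frac1{1+\lambda S(x)^{1/p}},\qquad S(x)=\frac1T\sum_t(\beta-x_t)^p .$$

With principal powers, $S$ is holomorphic on $\Omega=\{x\in\mathbb C^T:\|x\|_\infty<\theta\}$. The function $\kappa$ is holomorphic near the real cube $[-\theta,\theta]^T$.

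Suppose that the tolerance is positive. By Lemma 2, there is a $B_0$ with $\|\kappa(A)\|_\infty\le B_0$ for all $\theta$-admissible $A$. For rational $\rho$, this follows already from positive tolerance among simple regular layers. We show that $\kappa$ then extends holomorphically to $\Omega$, and that such an extension cannot exist.

*The extension.* For rational $\delta\in(0,1)$, let $P_\delta$ be the walk on $\{0,\dots,Q\}$ that steps right with probability $1-\delta$ and left with probability $\delta$. It stays in place when a step would leave the set. This walk is reversible with respect to the weights $((1-\delta)/\delta)^j$. Let $A_t$ act as $\theta P_\delta$ in coordinate $t$ of $\{0,\dots,Q\}^T$. After scaling the product weights to integers, $A$ is $\theta$-admissible.

The spectra stay in $[-\theta,\theta]$, also at $\delta=0$. So the Cauchy integral for $\kappa(A)$, over a fixed product of contours, is continuous as $\delta\to0$. For $j<Q$, the $(0,j)$ entry of $(\zeta I-\theta P_0)^{-1}$ is $\theta^j\zeta^{-j-1}$. Hence, for $z\in\{0,\dots,Q-1\}^T$, the $(0,z)$ entry of $\kappa(A)$ tends to $\theta^{|z|}\kappa_z$, where $\kappa_z$ is the Taylor coefficient at the origin. Letting $Q\to\infty$ gives

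$$\sum_z|\kappa_z|\theta^{|z|}\le B_0 .$$

The Taylor series therefore defines a holomorphic function on $\Omega$, which we still call $\kappa$. The identity

$$pS\,\partial_1\kappa=-\kappa(1-\kappa)\,\partial_1S \tag{12}$$

holds near the origin, and hence on all of $\Omega$.

*The contradiction.* Choose angles $|\alpha_t|\le2\pi/3$ with $\sum_te^{i\alpha_t}=0$. For this, use pairs $\pm\pi/2$, together with one triple $0,\pm2\pi/3$ if $T$ is odd. The point with coordinates $x_t=\beta(1-e^{i\alpha_t/p})$ lies in $\Omega$ and is a zero of $S$.

The derivative $\partial_1S$ never vanishes. So for all $(x_2,\dots,x_T)$ in some open set, $S$ has a simple zero in the disc $|x_1|<\theta$. Since $\kappa(1-\kappa)$ is nonzero at the origin, we can fix $(x_2,\dots,x_T)$ in this set so that $\kappa(1-\kappa)$ does not vanish identically on the disc.

On that disc, (12) says that the meromorphic function $\kappa/(1-\kappa)$ has logarithmic derivative $-\partial_1S/(pS)$. A logarithmic derivative has integer residues. Here the residue at the zero of $S$ is $-1/p$, with $|p|>2$. This is a contradiction.

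**Case 2.** For $p=-\infty$ we have $m=\min$, so Theorem 1 applies with arbitrarily small $\tau$. Put $p_0=-2\pi\beta/3$. Finite $p<p_0$ is covered by Case 1. It remains to show that no $p\ge p_0$ has a resolution $\tau\le1/(10k)$.

Consider the strengths $x=(\tau,-\frac1{k-1},\dots,-\frac1{k-1})$. Bernoulli's inequality gives $(1-x_t/\beta)^\beta\ge1-x_t$. Hence

$$\sum_t(1-x_t/\beta)^{p_0}\le\sum_t(1-x_t)^{-2\pi/3}\le(1-\tau)^{-3}+(T-1)\Big(1-\frac1k\Big)\le T+4\tau-\frac1k<T .$$

So the scalar power mean of order $p_0$ of the numbers $\beta-x_t$ exceeds $\beta$. Scalar power means increase with their order, so the same holds for all $p\ge p_0$. Thus $g(x)<0$, and by Lemma 1 the mean does not have resolution $\tau$. ∎
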